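# A Short Proof That Alternating Knowledge Distillation Degrades, and When It Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do two agents who keep learning from each other's predictions end up knowing nothing? The main theorem of Afonin and Karimireddy (2022) states that, in kernel ridge regression, *alternating knowledge distillation* drives both models to zero. Their argument lifts the problem to a larger space, constructs oblique projections, and invokes the theory of alternating projections. For agents with a common kernel, we replace all of this by one inequality: the student does at least as well as a shrunken copy of its teacher.

The theorem is also stated for arbitrary pairs of kernels, and in that generality it is false. Any two Gaussian kernels of different widths make the models diverge on a suitable set of three points. We give a sharp condition on the agents' local Gram matrices that restores the conclusion.

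## 1 Introduction

> "Simplify, simplify." - Walden, Henry David Thoreau.

In federated learning, several agents train models together while each keeps its own data. If their architectures differ, they cannot average parameters. They can still use knowledge distillation (KD), in which a student is fitted to the predictions of a teacher.

Afonin and Karimireddy (2022), henceforth AK, study two kernel regressors that take turns as teacher and student. Their main result, Proposition 2, gives a closed form for this alternating knowledge distillation (AKD) and asserts that every prediction tends to zero. We ask:

<p align="center"><i>Can the degradation be read directly from the training objective?</i></p>

**The existing argument.** AK diagonalize a block matrix of twice the size of the pooled dataset. From its eigenvectors they build two oblique projections and two contractions, and rewrite AKD as a product of these operators. For a common kernel the contractions drop out, and the convergence theorem for alternating projections applies. For different kernels, they reason that the contractions can only accelerate convergence. This last step fails.

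**Our contributions.**

- We prove degradation for a common kernel by evaluating the student's objective at one function (Proposition 2). The proof, given in Appendix A, uses no projections, eigenvalues or convergence theorems. It gives an explicit rate and works unchanged for any number of agents.
- We disprove the assertion for unrestricted pairs of kernels (Proposition 3), and prove it under a condition that is best possible in terms of the local Gram matrices (Proposition 4).
- We recover AK's rate of degradation, and the limits of their averaged and ensembled schemes, in a few lines each (Propositions 5–7).

Thus we do not prove the theorem exactly as printed, since that statement is false. We prove its closed form for all kernels. We prove its limit in both cases that AK's projection argument establishes: a common kernel with regularization, and a common kernel with a positive definite Gram matrix and no regularization. Proposition 4 goes beyond these cases.

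## 2 Related work

**Federated kernel regression.** The framework, the three algorithms and the discovery of degradation are due to AK, which is the closest earlier work. We know of no later simplification or correction of their theorem. Predd et al. (2006) had used alternating projections to design a different distributed kernel method.

**KD in federated learning.** Park et al. (2023, 2024) prove statistical guarantees for kernel distillation with public inputs. The second paper stresses that its guarantee relies on the agents sharing a kernel. Our counterexamples show that AKD is sensitive to the same assumption.

**KD analysis.** Mobahi et al. (2020) and Borup and Andersen (2021) analyze repeated distillation on one dataset by diagonalizing its Gram matrix. Dohmatob et al. (2024) and Wu et al. (2026) study repeated retraining on fresh inputs. The underlying fact that ridge regression shrinks its target is classical (Hoerl and Kennard, 1970). So is the "basic inequality" obtained by comparing a penalized minimizer with a competitor (van de Geer, 2000). Our observation is that these two ideas suffice for AKD, with no need to relate the two datasets.

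## 3 Framework and setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho$ for the spectral radius, and $\preceq$ for the semidefinite order. For a list of inputs $X$, the vector of values of $f$ is $f(X)$.

**Centralized kernel regression (warmup).** Let $k$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal F$, and let $R(f)=\langle f,f\rangle_{\mathcal F}$. Since $f(x)=\langle f,k(\cdot,x)\rangle_{\mathcal F}$, the Cauchy–Schwarz inequality gives

$$f(x)^2\le k(x,x)\,R(f). \tag{1}$$

AK write $R(f)=\iint u(x,x')f(x)f(x')\,dx\,dx'$ and take $k$ to be the Green's function of $u$. That choice makes $k$ the reproducing kernel, so their setting is included.

Fix a normalizing constant $N>0$. Training on inputs $X=(x_i)$ and labels $z$ means minimizing

$$J(f)=\frac1N\|f(X)-z\|^2+cR(f) \tag{2}$$

over $\mathcal F$. Put $K[i,j]=k(x_i,x_j)/N$ and $k_x[i]=k(x,x_i)/N$.

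**Proposition 1** (Schölkopf et al., 2001)**.** *For $c>0$, the unique minimizer of (2) is $f^\star(x)=k_x^\top(cI+K)^{-1}z$.*

When $c=0$ and $K$ is invertible, training is defined by the same formula, and the model interpolates its labels.

**Federated kernel regression (our setting).** Agent $a\in\{1,2\}$ has a kernel $k_a$, a list $X^a$ of $N_a$ inputs, and labels $y^a$. As in AK, we normalize by $N=N_1+N_2$. The Gram matrices of $k_1$ and $k_2$ on the pooled inputs, divided by $N$, are respectively

$$L=\begin{pmatrix}L_{11}&L_{12}\\L_{21}&L_{22}\end{pmatrix},\qquad M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}.$$

We also put $\ell_x[i]=k_1(x,x_i^1)/N$. Throughout, either $c>0$, or $c=0$ and both $L$ and $M$ are positive definite.

## 4 Alternating knowledge distillation

We first state the degradation theorem and explain its mechanism. We then determine how far it extends to different kernels. All proofs are in the appendix.

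**Algorithm.** Agent 1 trains on $(X^1,y^1)$ and obtains $g_0$. Then, for $t=0,1,\dots$:

a. Agent 2 trains on $(X^2,g_{2t}(X^2))$ and obtains $g_{2t+1}$.

b. Agent 1 trains on $(X^1,g_{2t+1}(X^1))$ and obtains $g_{2t+2}$.

We say that AKD *degrades* if $g_t(x)\to0$ for every $x$ and every $y^1$.

### 4.1 Theoretical analysis

Define

$$S_1=L_{21}(cI+L_{11})^{-1},\qquad S_2=M_{12}(cI+M_{22})^{-1},\qquad T=S_2S_1.$$

**Proposition 2** (Main result)**.** *For any two kernels,*

$$g_{2t}(x)=\ell_x^\top(cI+L_{11})^{-1}T^t y^1 .$$

*If $k_1=k_2=k$ and $c>0$, then AKD degrades. More precisely, with $\kappa=\operatorname{tr}L$,*

$$g_t(x)^2\le k(x,x)\,R(g_0)\left(\frac{\kappa}{\kappa+c}\right)^{t}.$$

The datasets may overlap, and the Gram matrices may be singular. The case $c=0$ is covered by Proposition 5.

The closed form also gives a test for arbitrary kernels:

$$\text{AKD degrades}\iff T^t\to0\iff\rho(T)<1. \tag{3}$$

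Indeed, $T^ty^1=g_{2t-1}(X^1)$ for $t\ge1$, while $g_{2t}(x)$ and $g_{2t+1}(x)$ are fixed linear functions of $T^ty^1$.

### 4.2 Degradation and connection to shrinkage

**A common kernel.** A student who shares the teacher's kernel could copy the teacher exactly. Shrinking that copy by a small fraction $\varepsilon$ costs order $\varepsilon^2$ in squared error and saves order $\varepsilon$ in penalty. The actual student does at least this well. Hence its penalty is at most a fixed fraction of the teacher's, and by (1) a small penalty forces small predictions.

**Different kernels.** Now the agents use different penalties. Each may return a function that is cheap for itself and expensive for the other.

**Proposition 3** (Counterexamples)**.** *In both settings below, $L$ and $M$ are positive definite, yet $g_{2t}(x)\to\infty$ at a training input for suitable labels.*

*(a) Any $c\ge0$, one input per agent, any $b>1+c$, and*

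$$L=\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix},\qquad M=\begin{pmatrix}1+b^2&b\\b&1\end{pmatrix}. \tag{4}$$

*(b) Any kernels $k_a(x,x')=e^{-s_a(x-x')^2}$ on $\mathbb R$ with distinct $s_1,s_2>0$, three suitable inputs, and all sufficiently small $c\ge0$.*

The gap in AK's argument is a change of norm. Their contractions do not increase the Euclidean norm, and their oblique projections do not increase a weighted norm. A product of such maps can have spectral radius greater than one.

To measure the mismatch between the kernels, define

$$A_1=L_{11}^{1/2}(cI+L_{11})^{-1}M_{11}^{1/2},\qquad A_2=M_{22}^{1/2}(cI+M_{22})^{-1}L_{22}^{1/2},\qquad r_a=\|A_a\|.$$

Agent $a$ can compute $r_a$ from the two kernels and its own inputs.

**Proposition 4** (Different kernels)**.** *Let $c\ge0$, and let $L$ and $M$ be positive definite.*

*(a) We have $\rho(T)<r_1r_2$, so AKD degrades whenever $r_1r_2\le1$.*

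*(b) If $r_1r_2>1$, there are positive definite matrices with the same diagonal blocks as $L$ and $M$ for which $\rho(T)>1$.*

*(c) The condition $r_1r_2\le1$ holds if $|k_1(x,x')-k_2(x,x')|\le2c$ for all inputs $x,x'$ held by the same agent.*

**Speed of degradation.** The bound in Proposition 2 ignores how the datasets are related. For a common kernel, the exact rate is governed by

$$\gamma=\max_{u,v\ne0}\frac{|v^\top L_{21}u|}{\sqrt{u^\top(cI+L_{11})u}\,\sqrt{v^\top(cI+L_{22})v}} .$$

**Proposition 5.** *If $k_1=k_2$, then $\rho(T)=\gamma^2<1$. This includes $c=0$ with $L$ positive definite.*

The number $\gamma$ is the cosine that AK obtain from Aronszajn (1950). Increasing $c$ or scaling down $L_{21}$ can only decrease it, in agreement with their conclusions about regularization and data heterogeneity.

## 5 Additional variants

AK propose two schemes to avoid degradation. Both are controlled by $\rho(T)$. The hypotheses on $\rho(T)$ below hold for every common kernel, and also under the condition of Proposition 4(a). They cannot be dropped.

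### 5.1 Averaged knowledge distillation

**Algorithm.** Both agents start from their true labels and train simultaneously. Each takes as its next labels the average of its true labels and the other agent's predictions on its inputs.

**Proposition 6.** *If $\rho(T)<4$, then agent 1's prediction at $x$ converges to*

$$\ell_x^\top(cI+L_{11})^{-1}\left(I-\tfrac14T\right)^{-1}\left(\tfrac12y^1+\tfrac14S_2y^2\right).$$

### 5.2 Ensembled knowledge distillation

**Algorithm.** Let $c=0$. Run AKD twice, writing $g_t^a$ for the run started by agent $a$ from $y^a$. Output

$$f_\infty=\sum_{t\ge0}(-1)^t\,(g_t^1+g_t^2).$$

**Proposition 7.** *If $\rho(T)<1$, the series converges pointwise and $f_\infty(X^a)=y^a$ for $a=1,2$. Hence $f_\infty$ agrees on both datasets with the centralized interpolant.*

AK derive this identity from a block system and four operator series. We observe that the sum telescopes.

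## 6 Conclusion

With a common kernel and regularization, AKD degrades because every round removes a fixed fraction of the penalty, and one comparison in the training objective proves it. With different kernels there is no shared penalty, and AKD can amplify its labels without bound. Degradation then requires a further hypothesis, and Proposition 4 gives the weakest one that depends only on the local Gram matrices.

## A Alternating KD with regularization

**Proof of Proposition 2.**

*Closed form.* By the ridge formula, if agent $a$ trains on labels $z$, its predictions on the other agent's inputs are $S_az$. Agent 1's labels in round $2t$ are therefore $T^ty^1$. One more use of the formula gives $g_{2t}$.

*Degradation.* Let $X$ be the inputs used in round $t+1$, and let $J$ be the objective (2) with labels $g_t(X)$. Summing (1) over $X$ gives $\frac1N\|g_t(X)\|^2\le\kappa R(g_t)$. Put $\theta=\kappa/(\kappa+c)<1$. Since the kernel is shared, $\theta g_t$ lies in the space over which $g_{t+1}$ minimizes $J$. Therefore

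$$cR(g_{t+1})\le J(g_{t+1})\le J(\theta g_t)\le\big((1-\theta)^2\kappa+c\theta^2\big)R(g_t)=c\,\theta\,R(g_t).$$

So $R(g_t)\le\theta^tR(g_0)$, and (1) completes the proof. ∎

**More agents.** The degradation argument uses only the bound $\frac1N\sum_{x\in X}k(x,x)\le\kappa$ in each round. It thus applies to any number of agents with a common kernel, visited in any order.

**The ridge formula.** For completeness we verify Proposition 1, which is needed only for the closed form. Let $w=(cI+K)^{-1}z$. Then $f^\star(X)-z=-cw$, and $\langle f^\star,h\rangle_{\mathcal F}=w^\top h(X)/N$ for all $h\in\mathcal F$. The cross terms in $J(f^\star+h)$ cancel, leaving $J(f^\star)+\frac1N\|h(X)\|^2+cR(h)$. This exceeds $J(f^\star)$ unless $h=0$. ∎

## B Alternating KD with different models

**Proof of Proposition 3.**

(a) Both matrices in (4) have positive diagonal and determinant 1. So $2L$ and $2M$ are positive definite kernels on a two-point input space. Here $S_1=S_2=b/(1+c)$. For $y^1=1$, the value of $g_{2t}$ at agent 1's input is

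$$\frac1{1+c}\left(\frac b{1+c}\right)^{2t}\longrightarrow\infty .$$

(b) Gaussian Gram matrices on distinct points are positive definite. Suppose first that $s_1<s_2$. For $h>0$, take $X^1=(h,2h)$ and $X^2=(0)$. Put $p=e^{-s_1h^2}$ and $q=e^{-s_2h^2}$. At $c=0$,

$$S_1=(p,\;p^4)\begin{pmatrix}1&p\\p&1\end{pmatrix}^{-1}=(p+p^3,\;-p^2),\qquad S_2=\begin{pmatrix}q\\q^4\end{pmatrix}.$$

The scalar $\tau=S_1S_2$ is then

$$\tau=pq+p^3q-p^2q^4=1+2(s_2-s_1)h^2+O(h^4).$$

Fix $h$ small enough that $\tau>1$. By continuity, $\tau>1$ also for all sufficiently small $c>0$. With $y^1=S_2$ we obtain $g_{2t}(0)=S_1T^tS_2=\tau^{t+1}\to\infty$.

If $s_1>s_2$, exchange the two lists of inputs. Now $T$ is a scalar, and the same calculation gives $T>1$. With $y^1=1$ we obtain $g_{2t}(0)=T^t/(1+3c)\to\infty$. ∎

**A block matrix fact.** For positive definite $P$ and $Q$,

$$\begin{pmatrix}P&B^\top\\B&Q\end{pmatrix}\text{ is positive definite}\iff\|Q^{-1/2}BP^{-1/2}\|<1. \tag{5}$$

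Indeed, with $Z=Q^{-1/2}BP^{-1/2}$, the matrix is congruent to $\left(\begin{smallmatrix}I&Z^\top\\Z&I\end{smallmatrix}\right)$, whose least eigenvalue is $1-\|Z\|$.

**Proof of Proposition 4.** Write

$$L_{21}=L_{22}^{1/2}UL_{11}^{1/2},\qquad M_{12}=M_{11}^{1/2}VM_{22}^{1/2}.$$

By (5), $L$ and $M$ are positive definite exactly when $\|U\|<1$ and $\|V\|<1$. Substitution gives

$$M_{11}^{-1/2}\,T\,M_{11}^{1/2}=VA_2UA_1 .$$

(a) It follows that $\rho(T)\le\|V\|\,r_2\,\|U\|\,r_1<r_1r_2$. Now apply (3).

(b) Choose unit vectors $u_a,v_a$ with $A_au_a=r_av_a$, and choose $s\in(0,1)$ with $s^2r_1r_2>1$. Replace the off-diagonal blocks by those corresponding to $U=s\,u_2v_1^\top$ and $V=s\,u_1v_2^\top$. Then $\|U\|=\|V\|=s<1$, and $VA_2UA_1u_1=s^2r_1r_2\,u_1$.

(c) Every entry of the symmetric matrix $M_{11}-L_{11}$ has absolute value at most $2c/N$, so its norm is at most $2c$. Hence

$$M_{11}\preceq L_{11}+2cI\preceq(cI+L_{11})L_{11}^{-1}(cI+L_{11}).$$

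This gives $A_1A_1^\top\preceq I$, so $r_1\le1$. By symmetry, $r_2\le1$. ∎

## C Speed of degradation

**Proof of Proposition 5.** Let $Z=(cI+L_{22})^{-1/2}L_{21}(cI+L_{11})^{-1/2}$, so that $\gamma=\|Z\|$. Applying (5) to $cI+L$ gives $\gamma<1$. Since $M=L$,

$$(cI+L_{11})^{-1/2}\,T\,(cI+L_{11})^{1/2}=Z^\top Z,$$

and so $\rho(T)=\gamma^2$. ∎

## D Averaged KD

**Proof of Proposition 6.** Let $z_t^a$ be agent $a$'s labels in round $t$. Then $z_{t+1}^1=\frac12(y^1+S_2z_t^2)$ and $z_{t+1}^2=\frac12(y^2+S_1z_t^1)$. Thus

$$z_{t+2}^1=\tfrac12y^1+\tfrac14S_2y^2+\tfrac14Tz_t^1 .$$

Since $\rho(T/4)<1$, the even and odd subsequences both converge to the unique fixed point of this recursion. The ridge formula gives the stated prediction. ∎

To see that a hypothesis is needed, take (4) with $b=2(1+c)$ and $y^1=y^2=1$. Then $z_t^a=1+t/2$, and the models diverge.

## E Ensembled KD

**Proof of Proposition 7.** The two runs are governed by $S_2S_1$ and $S_1S_2$, which have the same spectral radius. Both runs therefore decay geometrically at every point, and the series converges absolutely.

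In each round, one run is with agent 1 and the other is with agent 2. Let $h_t^a$ be the model trained by agent $a$ in round $t$, so that $g_t^1+g_t^2=h_t^1+h_t^2$. Training interpolates, so $h_0^1(X^1)=y^1$ and $h_{t+1}^1(X^1)=h_t^2(X^1)$. Hence

$$\sum_{t=0}^n(-1)^t\big(h_t^1+h_t^2\big)(X^1)=y^1+(-1)^nh_n^2(X^1)\longrightarrow y^1 .$$

The same argument applies on $X^2$. ∎

To see that a hypothesis is needed, take (4) with $c=0$, $b=1$, $y^1=1$ and $y^2=-1$. Then $g_t^1\equiv1$ and $g_t^2\equiv-1$ for all $t$, so $f_\infty\equiv0$ matches neither label.
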